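\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Fac}{\mathsf{Fac}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\SSL}{\mathsf{SSL}}
\newcommand{\FSL}{\mathsf{FSL}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Ign}{\mathsf{Ign}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
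\newcommand{\True}[1]{\llbracket #1\rrbracket}
\newcommand{\ax}[1]{\textup{\textbf{(#1)}}}

\title{Coalition Secrecy on Simplicial Models:\\ Completeness, Finite Models and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang introduced simplicial secrecy models and proved that a system $\SSL$ is sound and strongly complete for them when there are at least two agents. We strengthen this theorem and extend it to coalitions.

A \emph{policy} specifies which coalitions own secrets, from which coalitions the secrets are hidden, which distributed-knowledge operators are in the language, and whether neighborhoods must be closed under intersections or convex. For every policy on a finite set of agents we give a sound and strongly complete system. For a fixed set of agents, every consistent formula has a finite simplicial model of single-exponential size. For each fixed policy with at least two agents and all individual knowledge operators, satisfiability is PSPACE-complete if the knowledge and adversary coalitions form a laminar family, and EXPTIME-complete otherwise. Thus $\SSL$ is PSPACE-complete, while for three or more agents, protection against all colluding pairs makes the same language EXPTIME-complete.

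Finally, we treat individual secrecy on \emph{full} models, where every admissible event is designated, in the language without knowledge operators. For at least two agents we give a finite, strongly complete system with one fresh-variable rule. No finite set of axiom schemes and rule schemes that preserve truth in each full model is complete.
\end{abstract}

\section{Introduction}

\subsection{Motivation: secrets that survive collusion}

In a simplicial model, vertices are the local states of agents and facets are global states. Wang~\cite{wang} attaches to each vertex a family of designated events, none of which another agent may know at any facet through that vertex. The formula $S_a\varphi$ says that $a$ knows $\varphi$ and that its truth set is designated at $a$'s vertex. The main theorem of~\cite{wang} states that, for at least two agents, a system $\SSL$ is sound and strongly complete for this semantics.

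This notion protects a secret against each outsider separately. Two outsiders may still recover it together, for instance when one holds a ciphertext and the other the key. Coalition secrecy and restricted classes of neighborhoods are the first two problems left for future work in~\cite{wang}.

\subsection{Why completeness is not the whole question}

The countermodels in the completeness proof of~\cite{wang} are infinite, and that proof gives no decision procedure. Moreover, every secrecy axiom of $\SSL$ mentions knowledge, so the system does not isolate the laws of secrecy itself. This matters most when all admissible events are designated. Secrecy is then definable from knowledge, and the difficulty lies in axiomatizing it without knowledge operators.

\subsection{Main idea of the paper}

We call a formula \emph{local} to a coalition when its form guarantees that its truth depends only on that coalition's vertices. Our main rule says that nothing implied by an adversary's local facts is a secret. It makes sense whether or not the language can express the adversary's knowledge. We characterize the consistent types of the resulting system as a greatest fixed point, and realize them on a complex by sharing one value within each coalition. The characterization yields both completeness and the decision procedures.

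For full models we use a second observation: an agent who has some secret $\theta$ knows $\varphi$ exactly when $\theta\land\varphi$ is also her secret. Giving each agent a private coin supplies such a $\theta$ and changes nothing else.

\subsection{Main results and contributions}

Policies are defined in Definition~\ref{def:policy}. The setting of~\cite{wang} is one policy, which we call \emph{standard}.
\begin{enumerate}
\item For every policy $\pi$ on a finite set $A$ of agents, the system $\SSL(\pi)$ is sound and strongly complete. Every consistent formula $\varphi$ has a model with $2^{O(|\varphi|)}$ facets, the constant depending only on $|A|$ (Theorem~\ref{thm:main}). For the standard policy this is Wang's theorem strengthened to finite countermodels (Corollary~\ref{cor:wang}).
\item For each fixed policy with $|A|\ge2$ and all individual knowledge operators, satisfiability is PSPACE-complete if any two knowledge or adversary coalitions are disjoint or nested, and EXPTIME-complete otherwise (Theorem~\ref{thm:dich}).
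\item For $|A|\ge2$, the knowledge-free logic of individual secrecy on full models has a finite, strongly complete axiomatization with a fresh-variable rule (Theorem~\ref{thm:full}). It has no finite axiomatization by schemes that preserve truth in each full model (Theorem~\ref{thm:nonfin}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:sem} and~\ref{sec:ax} give the semantics and the systems. Sections~\ref{sec:compl}, \ref{sec:cx} and~\ref{sec:full} prove the three groups of results, and Section~\ref{sec:concl} lists remaining questions.

\section{Related Work}\label{sec:related}

\subsection{Logical analyses of secrecy}

The closest work is~\cite{wang}, from which we take the truth clause, the frame condition, the canonical neighborhoods and the use of additive shares. Xiong and \AA gotnes~\cite{xa} study the operator ``$a$ knows $\varphi$ and knows that nobody else does''. They identify its interpolation rule and axiomatize a single such operator, without knowledge operators, over reflexive Kripke models. Xiong~\cite{xiong} extends this to reflexive transitive models. Our full models interpret the same operator over S5. To our knowledge, the knowledge-free logic with one such operator for each agent has not been axiomatized over S5.

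\subsection{Simplicial models and distributed knowledge}

Simplicial semantics for knowledge is due to Goubault, Ledent and Rajsbaum~\cite{glr}. Completeness proofs for distributed knowledge usually pass through structures with a separate relation for each group, which are then unravelled~\cite{fhv,gklr}. For individual relations, Bjorndahl and Sink~\cite{bs} show how to make a finite Kripke model proper, hence simplicial, while keeping it finite. Our representation lemma applies Wang's shares to all coalitions at once, as in secret sharing for general access structures~\cite{bl}.

\subsection{Proof systems and complexity}

Our rule for knowledge adapts Prior's presentation of S5 by a rule with modalized antecedent~\cite{prior}. Fresh-variable rules go back to Gabbay~\cite{gabbay}. Recovering knowledge from a witnessing secret is analogous to almost-definability in contingency logic~\cite{fwd}. Type elimination is due to Pratt~\cite{pratt}, and recursive tests of equivalence for non-normal operators appear in Vardi~\cite{vardi}. Small models for nested equivalence relations occur in Demri~\cite{demri}. The jump to EXPTIME caused by a universal modality is studied by Spaan~\cite{spaan}.

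\subsection{Position of the present work}

Relative to~\cite{wang}, we add coalitions, closure conditions, finite models and exact complexity. The lower bound shows that the frame condition for collusion is enough to reach EXPTIME, even when the language has no group operator. Relative to~\cite{xa,xiong}, we pass from one secrecy operator to all of them, and to S5.

\section{Syntax and Semantics}\label{sec:sem}

\subsection{Underlying simplicial structures}

Fix a finite non-empty set $A$ of agents and a countably infinite set $\Prop$ of variables. A \emph{coalition} is a non-empty subset of $A$. A \emph{complex} always means a pure $A$-chromatic simplicial complex. It is determined by its non-empty set $\Fac$ of facets, and each facet $X$ has exactly one vertex $v_a(X)$ of each colour $a$.

For a coalition $G$, the \emph{$G$-face} of $X$ is $X_G=\{v_a(X)\mid a\in G\}$. We write $X\sim_GY$ if $X_G=Y_G$, so $\sim_A$ is the identity. The \emph{star} $\St(F)$ of a face or vertex $F$ is the set of facets containing it. We omit braces around single agents and vertices.

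\subsection{Policies and secrecy models}

\begin{definition}[Policy]\label{def:policy}
A \emph{policy} $\pi$ consists of a set $\KK$ of coalitions, a finite set $I$, and, for each $i\in I$:
\begin{enumerate}
\item an \emph{owner} coalition $O_i$;
\item an antichain $\BB_i$ of \emph{adversary} coalitions, none of which contains $O_i$;
\item a set $E_i\subseteq\{\mathsf{meet},\mathsf{convex}\}$ of closure requirements.
\end{enumerate}
The sets $\KK$, $I$, $\BB_i$ and $E_i$ may be empty. A policy is \emph{individual} if $|A|\ge2$, $\KK$ is the set of singletons, $I=A$ and $O_a=\{a\}$. The \emph{standard} policy is the individual policy with $\BB_a=\{\{b\}\mid b\ne a\}$ and $E_a=\emptyset$.
\end{definition}

An event hidden from a coalition is hidden from its subcoalitions, so listing only maximal adversaries loses nothing.

\begin{definition}[Model]
A \emph{$\pi$-model} $M$ is a complex with a valuation $\nu:\Fac\to\mathcal P(\Prop)$ and a family $N_i(F)\subseteq\mathcal P(\Fac)$ for each $i\in I$ and each $O_i$-face $F$, subject to the following condition.
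\begin{itemize}[leftmargin=3.5em]
\item[\ax{SN}] If $U\in N_i(F)$, $X\in\St(F)$ and $B\in\BB_i$, then $Y\notin U$ for some $Y\sim_BX$.
\end{itemize}
If $\mathsf{meet}\in E_i$, each $N_i(F)$ must be closed under binary intersections. If $\mathsf{convex}\in E_i$, then $U_1\subseteq U\subseteq U_2$ with $U_1,U_2\in N_i(F)$ must imply $U\in N_i(F)$.
\end{definition}

For a family $\mathcal U$ of sets of facets, obtain $\cl_i(\mathcal U)$ in two steps. If $\mathsf{meet}\in E_i$, add all intersections of finitely many, and at least one, members. Then, if $\mathsf{convex}\in E_i$, add all sets lying between two members. The result meets the requirements $E_i$. Each of its members is contained in a member of $\mathcal U$, so $\cl_i$ preserves \ax{SN}.

\subsection{Language and truth conditions}

The language $\Lang_\pi$ is given by
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid D_G\varphi\mid S_i\varphi
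\qquad(p\in\Prop,\ G\in\KK,\ i\in I).
\]
We write $K_a$ for $D_{\{a\}}$ and $\True\varphi$ for the set of facets satisfying $\varphi$. Variables and connectives are interpreted as usual, and
\begin{align*}
M,X\models D_G\varphi&\iff\St(X_G)\subseteq\True\varphi,\\
M,X\models S_i\varphi&\iff\St(X_{O_i})\subseteq\True\varphi\text{ and }\True\varphi\in N_i(X_{O_i}).
\end{align*}
All individual policies have the language of~\cite{wang}, and the standard policy has exactly its models. We write $\Phi\models\varphi$ if $\varphi$ holds at every facet of a $\pi$-model at which all of $\Phi$ holds.

\subsection{A running example}

\begin{example}[One-time pad]\label{ex:pad}
Let $A=\{a,b,c\}$. Agents $b$ and $c$ hold one bit each, expressed by $q$ and $r$, and $a$ holds their sum modulo $2$. There are four facets. Under the standard policy we may designate $\True{q\leftrightarrow\neg r}$ at the vertex where $a$ holds $1$. Then
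\begin{equation}\label{eq:pad}
K_bq\land K_c\neg r\land S_a(q\leftrightarrow\neg r)
\end{equation}
holds at one facet. If $\{b,c\}\in\BB_a$, this designation violates \ax{SN}, since $\sim_{\{b,c\}}$ is the identity.
\end{example}

\section{Axiomatic System}\label{sec:ax}

\subsection{Local formulas}

The \emph{basic} formulas are those of the forms $p$, $D_G\psi$ and $S_i\psi$. Their \emph{owners} are $A$, $G$ and $O_i$ respectively, and in the last two cases $\psi$ is the \emph{argument}. A formula is \emph{$G$-local} if it is a Boolean combination of $\top$ and basic formulas whose owners are contained in $G$. By the truth conditions, a $G$-local formula has a constant value on each $\sim_G$-class.

\subsection{The system \texorpdfstring{$\SSL(\pi)$}{SSL(pi)}}

The system has all propositional tautologies, Modus Ponens, and the following axioms and rules, for $G\in\KK$ and $i\in I$.
\begin{itemize}[leftmargin=4em]
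\item[\ax{T}] $D_G\varphi\to\varphi$ and $S_i\varphi\to\varphi$.
\item[\ax{RD}] From $\lambda\to\varphi$ infer $\lambda\to D_G\varphi$, if $\lambda$ is $G$-local.
\item[\ax{RS}] From $\lambda\to\varphi$ infer $\lambda\to\neg S_i\varphi$, if $\lambda$ is $B$-local for some $B\in\BB_i$.
\item[\ax{RE}] From $\varphi\leftrightarrow\psi$ infer $S_i\varphi\leftrightarrow S_i\psi$.
\item[\ax{C}] $S_i\varphi\land S_i\psi\to S_i(\varphi\land\psi)$, if $\mathsf{meet}\in E_i$.
\item[\ax{Int}] From $\varphi\to\psi$ and $\psi\to\chi$ infer $S_i\varphi\land S_i\chi\to S_i\psi$, if $\mathsf{convex}\in E_i$.
\end{itemize}
The last is the interpolation rule of~\cite{xa}. The rules apply to theorems only. We write $\Phi\vdash\varphi$ if $\bigwedge\Phi_0\to\varphi$ is a theorem for some finite $\Phi_0\subseteq\Phi$, and call $\Phi$ \emph{consistent} if $\Phi\nvdash\bot$.

In Example~\ref{ex:pad}, the formula $K_bq\land K_c\neg r$ is $\{b,c\}$-local and provably implies $q\leftrightarrow\neg r$. So \ax{RS} refutes~\eqref{eq:pad} when $\{b,c\}\in\BB_a$.

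\section{Soundness and Completeness}\label{sec:compl}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
Every theorem of $\SSL(\pi)$ holds at every facet of every $\pi$-model.
\end{lemma}

\begin{proof}
Suppose that $\lambda$ is $G$-local, that $\lambda\to\varphi$ holds throughout a model, and that $\lambda$ holds at $X$. Then $\St(X_G)\subseteq\True\varphi$. If $G\in\KK$, this gives $D_G\varphi$ at $X$. If $G\in\BB_i$, it gives $\neg S_i\varphi$ at $X$ by \ax{SN}. The other axioms and rules follow directly from the truth conditions and the closure requirements.
\end{proof}

\subsection{Share representation}

A \emph{relational frame} is a non-empty set $W$ with an equivalence relation $\approx_G$ for each coalition $G$, such that $\approx_A$ is the identity and $H\subseteq G$ implies ${\approx_G}\subseteq{\approx_H}$.

\begin{lemma}[Share representation]\label{lem:share}
For every relational frame $W$ there are a complex and a surjection $f:\Fac\to W$ which, for all $G$ and $X$, maps the $\sim_G$-class of $X$ onto the $\approx_G$-class of $f(X)$. If $W$ is finite, there are at most $|W|^{e}$ facets, where $e=|A|\,2^{|A|-1}$.
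\end{lemma}

\begin{proof}
Take an abelian group $R$ with $|R|=|W|$. For each $G$ choose $c_G:W\to R$ such that $c_G(w)=c_G(w')$ iff $w\approx_Gw'$. A \emph{sharing} of $w$ is an array $\sigma=(\sigma_{G,a})_{a\in G\subseteq A}$ over $R$ with
\[
\sum_{a\in G}\sigma_{G,a}=c_G(w)\qquad\text{for every coalition }G.
\]
Every $w$ has a sharing. For each sharing $\sigma$ take the facet
\[
X^\sigma=\{(a,(\sigma_{G,a})_{G\ni a})\mid a\in A\}.
\]
The facet determines $\sigma$, and $\sigma$ determines $w$ because $c_A$ is injective. Put $f(X^\sigma)=w$. An array has $e$ entries, which gives the bound.

If $X^\sigma\sim_GX^\tau$, then $\sigma_{G,a}=\tau_{G,a}$ for all $a\in G$, so $f(X^\sigma)\approx_Gf(X^\tau)$. Conversely, let $\sigma$ be a sharing of $w$ and let $w\approx_Gw'$. For $H\subseteq G$ we have $c_H(w)=c_H(w')$. For each $H\not\subseteq G$, pick $a\in H\setminus G$ and add $c_H(w')-c_H(w)$ to $\sigma_{H,a}$. This produces a sharing $\tau$ of $w'$ with $X^\sigma\sim_GX^\tau$.
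\end{proof}

\begin{remark}\label{rem:kripke}
Let $|A|\ge2$. An S5 Kripke model becomes a relational frame if $\approx_G$ is the identity for $|G|\ge2$. With the valuation pulled back, $f$ preserves all formulas whose only modalities are the $K_a$. Such formulas are therefore satisfiable on (finite) complexes iff they are satisfiable in (finite) S5 Kripke models. This special case is known~\cite{bs}.
\end{remark}

\subsection{Canonical preliminaries}

Let $\Sigma$ be a set of basic formulas containing all basic subformulas of its members. A \emph{$\Sigma$-formula} is a Boolean combination of $\top$ and members of $\Sigma$. A \emph{$\Sigma$-type} is a set $t\subseteq\Sigma$. We regard it as a truth assignment and write $t\Vdash\psi$ if it satisfies the $\Sigma$-formula $\psi$. Put $s\approx_Gt$ if $s$ and $t$ agree on all members of $\Sigma$ whose owners are contained in $G$. Every non-empty set of types is then a relational frame.

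Let $T_\Sigma$ be the set of \emph{consistent} types, namely those of the form $\Gamma\cap\Sigma$ with $\Gamma$ maximally consistent. Lindenbaum's lemma gives:
\begin{itemize}[leftmargin=3.5em]
\item[\ax{L}] Every consistent set of $\Sigma$-formulas is satisfied by a member of $T_\Sigma$. A $\Sigma$-formula is a theorem iff all members of $T_\Sigma$ satisfy it.
\end{itemize}

\begin{definition}[Coherence and demands]
An \emph{$i$-generator} of a type $t$ is a formula $\theta$ with $S_i\theta\in t$ or, if $\mathsf{meet}\in E_i$, a non-empty finite conjunction of distinct such formulas. The type $t$ is \emph{coherent} if:
\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em]
\item whenever $D_G\psi\in t$ or $S_i\psi\in t$, we have $t\Vdash\psi$;
\item whenever $S_i\psi\in\Sigma$, $\vdash\alpha\to\psi$ and $\vdash\psi\to\beta$, we have $S_i\psi\in t$. Here $\alpha,\beta$ range over the $i$-generators of $t$, with $\alpha=\beta$ required unless $\mathsf{convex}\in E_i$.
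\end{enumerate}
A pair $(G,\psi)$ is a \emph{demand} of $t$ if $D_G\psi\in\Sigma\setminus t$, or if $S_i\psi\in t$ and $G\in\BB_i$ for some $i$. A \emph{witness} for it is a type $s\approx_Gt$ with $s\nVdash\psi$. A set $T$ of types is \emph{self-supporting} if its members are coherent and all their demands have witnesses in $T$.
\end{definition}

\begin{lemma}[Existence lemma]\label{lem:exist}
The set $T_\Sigma$ is self-supporting.
\end{lemma}

\begin{proof}
Let $t\in T_\Sigma$. Condition (H1) follows from \ax{T}, and (H2) from \ax{RE} together with \ax{C} and \ax{Int} where present.

Suppose a demand $(G,\psi)$ of $t$ has no witness in $T_\Sigma$. Consider the literals $\mu$ or $\neg\mu$ true in $t$, where $\mu\in\Sigma$ has its owner contained in $G$. By \ax{L} they are inconsistent with $\neg\psi$, so $\vdash\lambda\to\psi$ for a finite conjunction $\lambda$ of them. This $\lambda$ is $G$-local. If the demand comes from $D_G\psi\notin t$, then \ax{RD} gives $\vdash\lambda\to D_G\psi$. If it comes from $S_i\psi\in t$, then \ax{RS} gives $\vdash\lambda\to\neg S_i\psi$. Both contradict the consistency of $t$.
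\end{proof}

\subsection{Truth lemma}

\begin{lemma}[Truth lemma]\label{lem:truth}
Let $T\supseteq T_\Sigma$ be self-supporting, and let $f:\Fac\to T$ be given by Lemma~\ref{lem:share}. The complex carries a $\pi$-model $M$ such that, for all facets $X$ and $\Sigma$-formulas $\psi$,
\[
M,X\models\psi\iff f(X)\Vdash\psi.
\]
\end{lemma}

\begin{proof}
Write $\widehat\psi=\{X\mid f(X)\Vdash\psi\}$, and put
\[
\nu(X)=f(X)\cap\Prop,\qquad
N_i(X_{O_i})=\cl_i\bigl(\{\widehat\theta\mid S_i\theta\in f(X)\}\bigr).
\]
This is well defined, since $X\sim_{O_i}Y$ implies $f(X)\approx_{O_i}f(Y)$. If $S_i\theta\in f(X)$, $Y\sim_{O_i}X$ and $B\in\BB_i$, then $(B,\theta)$ is a demand of $f(Y)$. A witness lifts to a facet $Y'\sim_BY$ outside $\widehat\theta$. As $\cl_i$ preserves \ax{SN}, we have a $\pi$-model.

We argue by induction on formulas. Only the modal cases need attention, and in them $\True\psi=\widehat\psi$ by the induction hypothesis.

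If $D_G\psi\in f(X)$, then $D_G\psi\in f(Y)$ for all $Y\sim_GX$, so $\St(X_G)\subseteq\widehat\psi$ by (H1). Otherwise a witness for $(G,\psi)$ lifts to a facet in $\St(X_G)\setminus\widehat\psi$.

If $S_i\psi\in f(X)$, then likewise $\St(X_{O_i})\subseteq\widehat\psi$, and $\widehat\psi\in N_i(X_{O_i})$ by definition. Conversely, suppose $\widehat\psi\in N_i(X_{O_i})$. Then $\widehat\alpha\subseteq\widehat\psi\subseteq\widehat\beta$ for some $i$-generators $\alpha,\beta$ of $f(X)$, with $\alpha=\beta$ unless $\mathsf{convex}\in E_i$. The image of $f$ contains $T_\Sigma$, so \ax{L} gives $\vdash\alpha\to\psi$ and $\vdash\psi\to\beta$. Hence $S_i\psi\in f(X)$ by (H2).
\end{proof}

\begin{corollary}\label{cor:largest}
$T_\Sigma$ is the largest self-supporting set of $\Sigma$-types.
\end{corollary}

\begin{proof}
If $T$ is self-supporting, so is $T\cup T_\Sigma$ by Lemma~\ref{lem:exist}. Each of its members is realized in a model by Lemma~\ref{lem:truth}, and is therefore consistent by Lemma~\ref{lem:sound}.
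\end{proof}

\subsection{Completeness and finite models}

\begin{theorem}\label{thm:main}
Let $\pi$ be a policy on a finite non-empty set $A$.
\begin{enumerate}
\item For all $\Phi\cup\{\varphi\}\subseteq\Lang_\pi$, we have $\Phi\models\varphi$ iff $\Phi\vdash\varphi$ in $\SSL(\pi)$.
\item Every consistent formula with $m$ basic subformulas is satisfied in a $\pi$-model with at most $2^{em}$ facets, where $e=|A|\,2^{|A|-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{lem:sound}. If $\Phi\nvdash\varphi$, let $\Sigma$ consist of all basic formulas. By \ax{L}, some member of $T_\Sigma$ satisfies $\Phi\cup\{\neg\varphi\}$, and Lemmas~\ref{lem:exist} and~\ref{lem:truth} realize it at a facet. For (2), let $\Sigma$ be the set of basic subformulas instead. Then $|T_\Sigma|\le2^m$, and Lemma~\ref{lem:share} gives the bound.
\end{proof}

The case $|A|=1$, excluded in~\cite{wang}, is covered: every formula is then $\{a\}$-local, and \ax{RD} gives $\varphi\to K_a\varphi$. In Wang's language with $|A|\ge2$, our rules can be replaced by finitely many axioms.

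\begin{corollary}\label{cor:wang}
For an individual policy, Theorem~\ref{thm:main} also holds for the system consisting of S5 for each $K_a$, the rule \ax{RE}, the principles \ax{C} and \ax{Int} where required, and the axioms
\begin{gather*}
\ax{S1}\ \ S_a\varphi\to K_a\varphi,\qquad
\ax{S4}\ \ S_a\varphi\to K_aS_a\varphi,\\
\ax{S2$_B$}\ \ \bigwedge_{b\in B}K_b\psi_b\to\neg S_a\Bigl(\varphi\lor\bigwedge_{b\in B}\psi_b\Bigr)\qquad(B\in\BB_a).
\end{gather*}
For the standard policy, this system has the same theorems as Wang's $\SSL$.
\end{corollary}

\begin{proof}
The system is sound: \ax{S2$_B$} is obtained by \ax{RS}, and the rest is clear. It remains to derive $\SSL(\pi)$ in it. Axiom \ax{T} for $S_a$ follows from \ax{S1}. Since $S_b\psi\leftrightarrow K_bS_b\psi$ is derivable, every $\{b\}$-local $\lambda$ is equivalent to a Boolean combination of formulas $K_b\chi$. So S5 gives $\lambda\to K_b\lambda$, and \ax{RD} follows.

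For \ax{RS}, let $B\in\BB_a$, let $\lambda$ be $B$-local, and suppose $\lambda\to\varphi$ is derivable. As $B\ne A$, the formula $\lambda$ is equivalent to a disjunction of formulas $\bigwedge_{b\in B}\lambda_b$ with each $\lambda_b$ being $\{b\}$-local. Each disjunct implies $\bigwedge_bK_b\lambda_b$, hence $\neg S_a(\varphi\lor\bigwedge_b\lambda_b)$, hence $\neg S_a\varphi$ by \ax{RE}.

Finally, $\SSL$ differs from the system for the standard policy only in having $S_a\varphi\to\neg K_b\varphi$ in place of \ax{S2$_{\{b\}}$}. The former follows from the latter with $\psi_b=\varphi$, and the latter from the former by monotonicity of $K_b$.
\end{proof}

\section{Complexity}\label{sec:cx}

In this section the policy is fixed and the input is a formula. Put $\GG=\KK\cup\bigcup_{i\in I}\BB_i$. Call $\pi$ \emph{laminar} if any two members of $\GG$ are disjoint or comparable under inclusion.

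\subsection{Upper bounds}

List the basic subformulas of the input $\varphi$ as $\mu_1,\dots,\mu_m$ in order of non-decreasing length. Put $\Sigma_k=\{\mu_1,\dots,\mu_k\}$ and $T_k=T_{\Sigma_k}$, so that $T_0=\{\emptyset\}$. The input is satisfiable iff some member of $T_m$ satisfies it.

All arguments of members of $\Sigma_k$ are $\Sigma_{k-1}$-formulas. By \ax{L}, the implications in (H2) can thus be tested on $T_{k-1}$. Given a membership test for $T_{k-1}$, we decide coherence of a $\Sigma_k$-type in exponential time and polynomial space, by running through all generators and all $\Sigma_{k-1}$-types.

\begin{lemma}\label{lem:exp}
For every policy, satisfiability is in EXPTIME.
\end{lemma}

\begin{proof}
Given $T_{k-1}$, list the coherent $\Sigma_k$-types. Repeatedly delete a type that has a demand without a remaining witness. After at most $2^k$ deletions we reach the largest self-supporting set, which is $T_k$ by Corollary~\ref{cor:largest}.
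\end{proof}

\begin{lemma}\label{lem:pspace}
For every laminar policy, satisfiability is in PSPACE.
\end{lemma}

\begin{proof}
Let $O$ be the owner of $\mu_k$. We claim that $t\in T_k$ iff $t$ belongs to a set $P$ of at most $(m+1)^{|A|}$ coherent $\Sigma_k$-types such that, for every demand $(G,\psi)$ of every $s\in P$:
\begin{enumerate}[label=(\alph*)]
\item if $O\subseteq G$, the demand has a witness in $P$;
\item if $O\not\subseteq G$, some $s'\in T_{k-1}$ satisfies $s'\approx_Gs\cap\Sigma_{k-1}$ and $s'\nVdash\psi$.
\end{enumerate}

Suppose $P$ exists. A type $s'$ as in (b) extends to a member of $T_k$. This extension is a witness, because $\approx_G$ ignores $\mu_k$. So $P\cup T_k$ is self-supporting, and $t\in T_k$ by Corollary~\ref{cor:largest}.

Conversely, let $t\in T_k$. The members of $\GG$ containing $O$ intersect pairwise, so they form a chain $H_1\subsetneq\dots\subsetneq H_h$ with $0\le h\le|A|$. For each $j$, each $\approx_{H_j}$-class of $T_k$, and each argument false somewhere in that class, fix a member of the class that falsifies it. This gives at most $m$ \emph{$j$-representatives} for each class. Put $P_0=\{t\}$, and obtain $P_j$ from $P_{j-1}$ by adding the $j$-representatives of the classes of its members. Then $P=P_h$ has at most $(m+1)^h$ elements.

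Steps $j,\dots,h$ move along relations contained in $\approx_{H_j}$. Every $s\in P$ is therefore $\approx_{H_j}$-equivalent to a member of $P_{j-1}$, and the $j$-representatives of its class lie in $P$. By Lemma~\ref{lem:exist}, the members of $P$ are coherent and their demands have witnesses in $T_k$. This gives (a), and restricting witnesses to $\Sigma_{k-1}$ gives (b).

By the claim, we can decide membership in $T_k$ by enumerating the sets $P$ and making recursive calls for $T_{k-1}$. The recursion has depth $m$, and each level needs polynomial space.
\end{proof}

\subsection{The lower bound for overlapping coalitions}

We reduce from the following problem. The input consists of propositional formulas $\iota(y)$, $\rho_0(y,y')$ and $\rho_1(y,y')$, where $y,y'$ are $m$-tuples of variables. A set $Z\subseteq\{0,1\}^m$ is \emph{good} if some member satisfies $\iota$ and, for all $z\in Z$ and $j\in\{0,1\}$, some $z'\in Z$ satisfies $\rho_j(z,z')$. The question is whether a good set exists.

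This problem is EXPTIME-hard, because alternating polynomial space equals EXPTIME~\cite{cks}. Indeed, take a polynomial-space alternating machine whose branches all halt and whose non-halting configurations have two successors. Let $\iota$ describe the initial configuration. Let $\rho_j(z,z')$ say that $z$ is universal and $z'$ is its $j$th successor, or $z$ is existential and $z'$ is one of its successors, or $z$ is accepting and $z'=z$. These formulas have polynomial size, and a good set exists iff the machine accepts.

\begin{lemma}\label{lem:hard}
If $\KK$ contains all singletons and $\pi$ is not laminar, satisfiability is EXPTIME-hard.
\end{lemma}

\begin{proof}
Choose $G_0,G_1\in\GG$ and agents $a\in G_0\cap G_1$, $b_0\in G_0\setminus G_1$ and $b_1\in G_1\setminus G_0$. We use $m$-tuples of variables $y^0,y^1$ and further variables $q_0,q_1$ and $r_c$ for $c\in A$. For $j,k\in\{0,1\}$ put
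\[
\ell_G=\bigwedge_{c\in G}K_cr_c,\qquad
\beta_{kj}=\ell_{G_k}\to\bigl(\ell_A\land\rho_j(y^k,y^{1-k})\bigr).
\]
If $G_k\in\KK$, let $\delta_{kj}=\neg D_{G_k}\neg\beta_{kj}$. Otherwise choose $i(k)$ with $G_k\in\BB_{i(k)}$ and let
\[
\delta_{kj}=S_{i(k)}(q_k\lor\neg\beta_{kj})\lor S_{i(k)}(\neg q_k\lor\neg\beta_{kj}).
\]
If $\delta_{kj}$ holds at $X$, then $\beta_{kj}$ holds at some $Y\sim_{G_k}X$; in the second case this follows from \ax{SN}. We show that a good set exists iff the following formula is satisfiable:
\[
\Psi=\ell_A\land\iota(y^0)\land K_a\bigwedge_{k\in\{0,1\}}\Bigl(\delta_{k0}\land\delta_{k1}\land\bigwedge_{l=1}^m(K_{b_k}y^k_l\lor K_{b_k}\neg y^k_l)\Bigr).
\]

Suppose $\Psi$ holds at $X_0$. Call $X$ \emph{live} if $X\sim_aX_0$ and $\ell_A$ holds at $X$. Let $Z$ be the set of values taken by $y^0$ or $y^1$ at live facets. It has a member satisfying $\iota$. Let $z$ be the value of $y^k$ at a live $X$, and take $Y\sim_{G_k}X$ satisfying $\beta_{kj}$. Since $a,b_k\in G_k$, we have $Y\sim_aX_0$, and $y^k$ has the value $z$ at $Y$. Also $\ell_{G_k}$ holds at $Y$, being $G_k$-local. So $Y$ is live, and the value $z'$ of $y^{1-k}$ at $Y$ satisfies $\rho_j(z,z')$. Thus $Z$ is good.

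Conversely, let $Z$ be good. A vertex of each colour consists of a \emph{flag} in $\{0,1\}$, a \emph{coin} in $\{0,1\}$ and a \emph{value} in $Z$. Every choice of one vertex per colour is a facet. Let $r_c$ say that $c$'s flag is $1$, and let $y^k$ be $b_k$'s value. If $i(k)$ was chosen, let $q_k$ say that the coins of $O_{i(k)}$ have odd sum. The truth of $\beta_{kj}$ at a facet depends only on its flags and values.

Let $X$ be a facet and let $B$ be a coalition with $G_k\not\subseteq B$ or $B=G_k$. We claim that $\beta_{kj}$ holds at some $Y\sim_BX$. In the first case, set the flag of a member of $G_k\setminus B$ to $0$. In the second, set all flags outside $G_k$ to $1$, and change the value of $b_{1-k}\notin G_k$ to a $\rho_j$-successor in $Z$ of the value of $b_k$.

If $G_k\in\KK$, the claim makes $\delta_{kj}$ true everywhere. Otherwise the claim applies to every $B\in\BB_{i(k)}$, since this family is an antichain. By changing the coin of a member of $O_{i(k)}\setminus B$, we can also give $q_k$ either value at $Y$. So the sets $\True{q_k\lor\neg\beta_{kj}}$ and $\True{\neg q_k\lor\neg\beta_{kj}}$ satisfy \ax{SN} for $i(k)$ at every face. Let each $N_i(F)$ be the $\cl_i$-closure of the family of all these sets with $i(k)=i$. As $q_k$ is constant on each $\sim_{O_{i(k)}}$-class, $\delta_{kj}$ again holds everywhere. Hence $\Psi$ holds at any facet where all flags are $1$ and $b_0$'s value satisfies $\iota$.
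\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:dich}
Fix a policy $\pi$ with $|A|\ge2$ such that $\KK$ contains all singletons. Satisfiability in $\pi$-models and derivability in $\SSL(\pi)$ are PSPACE-complete if $\pi$ is laminar, and EXPTIME-complete otherwise.
\end{theorem}

\begin{proof}
Satisfiability in S5 with at least two agents is PSPACE-hard~\cite{hm}. This transfers to $\pi$-models by Remark~\ref{rem:kripke}, using empty neighborhoods. The other bounds are Lemmas~\ref{lem:exp}--\ref{lem:hard}. The claim for derivability follows from Theorem~\ref{thm:main}, since both classes are closed under complement.
\end{proof}

\begin{corollary}
Let $1\le k<|A|$, and take the individual policy in which $\BB_a$ consists of all $k$-element subsets of $A\setminus\{a\}$ and $E_a=\emptyset$. For $k=1$ its logic is $\SSL$ and is PSPACE-complete. For $k\ge2$ its logic is EXPTIME-complete.
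\end{corollary}

\begin{proof}
Here $\GG$ consists of the singletons and all $k$-element subsets of $A$. It is laminar iff $k=1$.
\end{proof}

\section{Full Models: Secrecy without Knowledge Operators}\label{sec:full}

Assume $|A|\ge2$. A model for the standard policy is \emph{full} if each $N_a(v)$ contains every set satisfying \ax{SN} at $v$. In full models,
\begin{equation}\label{eq:def}
S_a\varphi\leftrightarrow K_a\Bigl(\varphi\land\bigwedge_{b\ne a}\neg K_b\varphi\Bigr)
\end{equation}
is valid. Since \ax{SN} passes to subsets, so is
\begin{equation}\label{eq:almost}
S_a\theta\to\bigl(K_a\varphi\leftrightarrow S_a(\theta\land\varphi)\bigr).
\end{equation}
Let $\Lang_S$ be the language whose only modalities are the $S_a$. By Remark~\ref{rem:kripke}, its validities on full models are its validities on S5 Kripke models, with $S_a$ defined by~\eqref{eq:def} as in~\cite{xa}.

\subsection{The system \texorpdfstring{$\FSL$}{FSL}}

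We use the abbreviations
\begin{align*}
\Ign_b(\theta,\varphi)&=\bigl(S_b\theta\land\neg S_b(\theta\land\varphi)\bigr)\lor\bigl(S_b\neg\theta\land\neg S_b(\neg\theta\land\varphi)\bigr),\\
\kappa_a(\bar q)&=S_a\Bigl(q_a\land\bigwedge_{b\ne a}(S_bq_b\lor S_b\neg q_b)\Bigr).
\end{align*}
The system $\FSL$, in the language $\Lang_S$, has tautologies, Modus Ponens, \ax{T}, \ax{RE}, \ax{C} and \ax{Int} for each $S_a$, and the following.
\begin{itemize}[leftmargin=4.5em]
\item[\ax{P}] $S_a\varphi\to S_aS_a\varphi$.
\item[\ax{N}] $S_a\varphi\land\neg S_a\psi\to S_a(\varphi\land\neg S_a\psi)$.
\item[\ax{X}] $S_b\varphi\to\neg S_a(\psi\land\varphi)$, for $a\ne b$.
\item[\ax{F}] $S_a\bigl(\psi\land\varphi\land\bigwedge_{b\ne a}\Ign_b(\theta_b,\varphi)\bigr)\to S_a\varphi$.
\item[\ax{Coin}] From $\kappa_a(\bar q)\to\varphi$ infer $\varphi$, if $\bar q=(q_b)_{b\in A}$ consists of distinct variables not occurring in $\varphi$.
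\end{itemize}
Of these, \ax{T}, \ax{RE}, \ax{C}, \ax{Int} and \ax{P} come from the single-operator setting~\cite{xa,xiong}.

\begin{lemma}\label{lem:fsound}
Every theorem of $\FSL$ is valid on full models.
\end{lemma}

\begin{proof}
The principles \ax{T}, \ax{RE}, \ax{Int} and \ax{X} follow from~\eqref{eq:def}. Axioms \ax{C}, \ax{P} and \ax{N} follow from~\eqref{eq:almost}, since $a$ knows her secrets and knows the truth value of each $S_a\psi$. By~\eqref{eq:almost}, $\Ign_b(\theta,\varphi)$ implies $\neg K_b\varphi$, so \ax{F} follows from~\eqref{eq:def}.

For \ax{Coin}, suppose $\varphi$ fails at $X_0$ in a full model. Form the full model with the facets $\{(v_b(X),\varepsilon_b)\mid b\in A\}$, for all old facets $X$ and all $\varepsilon\in\{0,1\}^A$. Let $q_b$ say that $\varepsilon_b=1$, and evaluate the other variables as at $X$. The projection maps $\sim_b$-classes onto $\sim_b$-classes, so by~\eqref{eq:def} it preserves formulas not containing $\bar q$. Only $b$ knows $\varepsilon_b$. Hence $S_bq_b$ holds where $\varepsilon_b=1$, and $S_b\neg q_b$ holds elsewhere. So $\kappa_a(\bar q)\land\neg\varphi$ holds at a facet above $X_0$ with $\varepsilon_a=1$.
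\end{proof}

\subsection{Cells}

Consistency now refers to $\FSL$. By \ax{Coin}, if a formula $\eta$ is consistent, then so is $\eta\land\kappa_a(\bar q)$ for fresh $\bar q$. For a maximally consistent set $\Gamma$, let $[\Gamma]_a$ be the collection of maximally consistent sets containing the same formulas $S_a\psi$ as $\Gamma$.

\begin{lemma}\label{lem:key}
Let $S_a\theta\in\Gamma$. A formula $\chi$ belongs to every member of $[\Gamma]_a$ iff $S_a(\theta\land\chi)\in\Gamma$.
\end{lemma}

\begin{proof}
Right to left follows from \ax{T}. For the converse, let $\Theta=\{\xi\mid S_a(\theta\land\xi)\in\Gamma\}$. By \ax{RE} and \ax{C}, it contains $\top$ and is closed under conjunction. If $\xi\in\Theta$ and $\vdash\xi\to\xi'$, then \ax{Int}, applied to $\theta\land\xi$, $\theta\land\xi'$ and $\theta$, gives $\xi'\in\Theta$. The set $\Theta$ contains each $S_a\psi\in\Gamma$ by \ax{P} and \ax{C}, and each $\neg S_a\psi\in\Gamma$ by \ax{N}. If $\chi$ belongs to every member of $[\Gamma]_a$, finitely many of these literals provably imply it. So $\chi\in\Theta$.
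\end{proof}

Let $\Sigma$ be the set of basic subformulas of some formula of $\Lang_S$. For a $\Sigma$-type $t$, let $\bar t$ be the conjunction of its literals. An \emph{$a$-cell} is a set
\[
C_a(\Gamma)=\{\Delta\cap\Sigma\mid\Delta\in[\Gamma]_a\},
\]
where $\Gamma$ is maximally consistent and contains some formula $S_a\theta$, not necessarily from $\Sigma$. The members of an $a$-cell are consistent and agree on all $S_a\psi\in\Sigma$.

\begin{lemma}[Cell lemma]\label{lem:cell}
Let $a\in A$.
\begin{enumerate}[label=(\roman*)]
\item Every consistent type belongs to an $a$-cell.
\item If a member of an $a$-cell $C$ contains $S_b\psi$ with $b\ne a$, then some member of $C$ falsifies $\psi$.
\item Let $S_a\psi\in\Sigma$, and suppose all members of an $a$-cell $C$ satisfy $\psi\land\neg S_a\psi$. Then, for some $b\ne a$, $C$ meets a $b$-cell all of whose members satisfy $\psi$.
\end{enumerate}
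\end{lemma}

\begin{proof}
For (i), extend $\bar t\land\kappa_a(\bar q)$, with $\bar q$ fresh, to a maximally consistent $\Gamma$. Then $t\in C_a(\Gamma)$.

For the other parts, let $C=C_a(\Gamma)$ with $S_a\theta\in\Gamma$. If all members of $C$ satisfy $\psi$, then by Lemma~\ref{lem:key} every $\Delta\in[\Gamma]_a$ contains $S_a(\theta\land\psi)$. By \ax{X}, none contains $S_b\psi$. This proves (ii).

For (iii), let $\gamma=\bigvee_{t\in C}\bar t$. By Lemma~\ref{lem:key}, $\Gamma$ contains $\eta=S_a(\theta\land\gamma)\land\neg S_a\psi$. Extend $\eta\land\kappa_a(\bar q)$, with $\bar q$ fresh, to a maximally consistent $\Gamma'$. By \ax{T}, every $\Delta\in[\Gamma']_a$ contains $\gamma$, so $\Delta\cap\Sigma\in C$ and $\psi\in\Delta$. Likewise $\Delta$ contains $S_bq_b\lor S_b\neg q_b$ for each $b\ne a$.

If every such $\Delta$ contained $\bigwedge_{b\ne a}\Ign_b(q_b,\psi)$, then Lemma~\ref{lem:key} and \ax{F} would give $S_a\psi\in\Gamma'$, contradicting $\eta\in\Gamma'$. So $\Ign_b(q_b,\psi)\notin\Delta$ for some $\Delta\in[\Gamma']_a$ and some $b\ne a$. This $\Delta$ contains $S_b(q_b\land\psi)$ or $S_b(\neg q_b\land\psi)$. Hence $C_b(\Delta)$ is a $b$-cell, all its members satisfy $\psi$, and it shares $\Delta\cap\Sigma$ with $C$.
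\end{proof}

\subsection{Completeness for full models}

\begin{theorem}\label{thm:full}
For $|A|\ge2$, $\FSL$ is sound and strongly complete for full models. Every consistent formula is satisfied in a finite full model.
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{lem:fsound}. Let $\varphi$ be consistent and let $\Sigma$ be its set of basic subformulas. Define a finite S5 Kripke model whose worlds are the tuples $(t,(C_a)_{a\in A})$ in which each $C_a$ is an $a$-cell containing $t$. Variables are evaluated by $t$, and two worlds are $a$-equivalent if they have the same $C_a$. By Lemma~\ref{lem:cell}(i), a consistent type, together with cells containing it for some of the agents, can be completed to a world. In particular, the types occurring in the $a$-class of a world are exactly the members of its $C_a$.

Interpret $S_a$ by~\eqref{eq:def}. We show by induction that a $\Sigma$-formula holds at $w=(t,(C_a)_a)$ iff $t$ satisfies it. Only the case $S_a\psi$ needs proof.

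Suppose $S_a\psi\in t$, and let $w'$ be $a$-equivalent to $w$. The type of $w'$ contains $S_a\psi$, so it satisfies $\psi$. For $b\ne a$, the $b$-cell of $w'$ has a member falsifying $\psi$, by Lemma~\ref{lem:cell}(ii) with the agents exchanged. So $\neg K_b\psi$ holds at $w'$. Thus $S_a\psi$ holds at $w$.

Suppose $S_a\psi\notin t$. If some member of $C_a$ falsifies $\psi$, then $K_a\psi$ fails at $w$. Otherwise Lemma~\ref{lem:cell}(iii) yields a world $a$-equivalent to $w$ at which some $b\ne a$ knows $\psi$. In both cases $S_a\psi$ fails at $w$.

So $\varphi$ holds at some world, and Remark~\ref{rem:kripke} gives a finite full model.

Now let $\Phi$ be a consistent set. Each finite subset is satisfiable in a full model. Rewrite $\Phi$ in terms of the $K_a$ using~\eqref{eq:def}. By Theorem~\ref{thm:main}, for the policy with $\KK$ the singletons and $I=\emptyset$, the rewritten set is consistent and hence satisfiable. Equipping its model with full neighborhoods gives a model of $\Phi$.
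\end{proof}

\subsection{The role of the fresh-variable rule}

An \emph{ordinary rule} consists of finitely many premises and a conclusion in $\Lang_S$, and may be applied under every substitution. An axiom scheme is an ordinary rule without premises. The rule is \emph{model-sound} if its conclusion holds throughout any full model throughout which its premises hold. Modus Ponens, \ax{RE} and \ax{Int} are examples.

\begin{theorem}\label{thm:nonfin}
For $|A|\ge2$, no calculus consisting of the tautologies and finitely many model-sound ordinary rules derives all $\Lang_S$-formulas valid on full models. In particular, \ax{Coin} cannot be omitted from $\FSL$.
\end{theorem}

\begin{proof}
Suppose each rule of the calculus has at most $d$ subformulas in total, and put $n=2^{2^d}+1$. We construct a structure that validates the calculus and refutes a valid formula.

\medskip\noindent\textbf{The structure.}
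Fix distinct agents $a,b$. Take the bipartite graph with $b$-vertices $w_1,\dots,w_n,y$, with $a$-vertices $v,x$ and $u_{jk}$ for $1\le j<k\le n$, and with the edges
\[
vw_j,\qquad u_{jk}w_j,\qquad u_{jk}w_k,\qquad xy.
\]
Every other agent $c$ has two \emph{coin vertices} $(c,0)$ and $(c,1)$. A facet is an edge together with any choice $\varepsilon$ of one coin vertex for each other agent. Note that $\St(x)=\St(y)$. Neighborhoods are full, except that $N_a(v)$ omits all sets containing $\St(y)$. Let $M$ be this structure with an arbitrary valuation.

Say that a vertex \emph{knows} $\psi$ if its star is contained in $\True\psi$. Distinct vertices are \emph{adjacent} if they lie in a common facet. In a full model, $S_c\psi$ holds on the star of a $c$-vertex iff that vertex knows $\psi$ and no adjacent vertex does. The same is true in $M$, except that at $v$ we also require that $y$ does not know $\psi$.

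\medskip\noindent\textbf{The calculus is sound on $M$.}
Fix a rule and let $\Xi$ be its set of subformulas. Each facet determines the subset of $\Xi$ true at it. By the choice of $n$, there are $j<k$ such that the same subsets occur on $\St(w_j)$ and on $\St(w_k)$. If $w_j$ knows some $\psi\in\Xi$, then so does $w_k$, and hence so does $u_{jk}$. So, for every $\psi\in\Xi$, the formula $S_b\psi$ fails on $\St(w_j)$. It also fails on $\St(y)$, since $\St(x)=\St(y)$.

Add a $b$-vertex $w^*$ and the edges $vw^*$ and $xw^*$. Let $g$ fix the old facets and send
\[
(vw^*,\varepsilon)\mapsto(vw_j,\varepsilon),\qquad(xw^*,\varepsilon)\mapsto(xy,\varepsilon).
\]
Let $M'$ be the \emph{full} model on the enlarged complex, with the valuation pulled back along $g$. We show by induction that each formula in $\Xi$ holds at $X$ in $M'$ iff it holds at $g(X)$ in $M$.

Consider $S_c\psi\in\Xi$. The map $g$ sends the new star of each old vertex onto its old star. So an old vertex knows $\psi$ in $M'$ iff it does in $M$. Moreover:
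\begin{itemize}
\item if $w^*$ knows $\psi$, then $x$ and $y$ know $\psi$;
\item if $v$ and $y$ know $\psi$, then $w^*$ knows $\psi$.
\end{itemize}
The only new adjacencies join $w^*$ to $v$, to $x$ and to the coin vertices. For $x$ and the coin vertices this changes nothing, since they are already adjacent to $y$. If $v$ knows $\psi$, then $w^*$ knows $\psi$ iff $y$ does, which reproduces the extra condition in $M$. So $S_c\psi$ has the same value at each old $c$-vertex in both models. Finally, $S_b\psi$ fails at $w^*$, since $x$ knows $\psi$ whenever $w^*$ does. This agrees with its value at $w_j$ and at $y$, and completes the induction.

If the premises of the rule hold throughout $M$, they therefore hold throughout $M'$. The conclusion then holds throughout $M'$, and so throughout $M$. The valuation was arbitrary, so the same applies to every substitution instance: interpret each variable as the truth set of the formula substituted for it. Thus all theorems of the calculus hold in $M$ under every valuation.

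\medskip\noindent\textbf{A valid formula fails in $M$.}
By~\eqref{eq:def} and~\eqref{eq:almost}, the formula
\begin{equation}\label{eq:Fn}
S_a\Bigl(p\land\bigwedge_{c\ne a}\ \bigvee_{j=1}^n\bigl(S_cp_{c,j}\land\neg S_c(p_{c,j}\land p)\bigr)\Bigr)\to S_ap
\end{equation}
is valid on full models. In $M$ put
\[
\True p=\St(v)\cup\St(y),\qquad\True{p_{b,j}}=\St(w_j),\qquad
\True{p_{c,j}}=\St\bigl((c,j\bmod2)\bigr)\quad(c\ne a,b).
\]
No $w_j$ and no coin vertex knows $p$, and the star of such a vertex never contains the star of an adjacent vertex. Hence the disjunction for $c=b$ holds exactly outside $\St(y)$, and the other disjunctions hold everywhere. The argument of the antecedent of~\eqref{eq:Fn} thus has truth set $\St(v)$. It is known by $v$, but not by $y$ or by any vertex adjacent to $v$. So the antecedent holds on $\St(v)$. The consequent fails there, because $y$ knows $p$. Hence~\eqref{eq:Fn} is not derivable.
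\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

\subsection{Summary of the paper}

Wang's completeness theorem extends to every policy, and single formulas have finite simplicial countermodels. With at least two agents and all individual knowledge operators, laminarity separates the PSPACE-complete policies from the EXPTIME-complete ones. On full models with at least two agents, individual secrecy alone is finitely axiomatizable with a fresh-variable rule, but not with model-sound ordinary rules.

\subsection{Future directions}

We have not classified the complexity of policies that lack some individual knowledge operators, or of the problem in which the policy is part of the input. Section~\ref{sec:full} treats only individual owners and adversaries, and it is natural to ask whether shared coins extend it to coalitions. The questions of~\cite{wang} about failures and dynamics are not addressed here.

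\end{document}
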